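\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon_n}

\title{Observation Noise and the Neural Tangent Kernel:\\
A Short Proof from Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calvo-Ordo\~nez, Palla and Ciosek showed that a wide neural network, trained
with a penalty on its distance from initialization, computes the posterior mean
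of a Gaussian Process (GP) with the Neural Tangent Kernel (NTK) and non-zero
aleatoric noise. We give a short proof of this result. One identity gives the
prediction at any stationary point of the loss, and one inequality shows that
training converges to such a point. Both apply directly to the non-linear
network, so there is no need to solve the training dynamics or to compare them
with those of a linear model. We also prove the one estimate on wide networks
that the argument uses. At width $n$, training reaches the unique global
minimizer, whose predictions are within $O(\sqrt{(\log n)/n})$ of the posterior
mean.
\end{abstract}

\section{Introduction}
Calvo-Ordo\~nez, Palla and Ciosek \cite[Lemma 3.1]{source} extended the link
between wide networks and GPs \cite{jacot} to noisy observations. Adding
$\beta_N\|\theta-\theta_0\|^2$ to the mean squared error on $N$ points
corresponds to aleatoric noise $\sigma^2=N\beta_N$, and their estimators of the
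posterior mean and covariance both rest on this fact. Their proof assumes that
the network equals its linearization, and then solves one differential equation
on the training set and another on the test set.

Later work \cite{followup} removed the linearity assumption. That proof, the
simplest we know for deep non-linear networks, has four steps: (i) a Lipschitz
bound on the Jacobian, (ii) exponential decay of the gradient, which keeps the
parameters near $\theta_0$, (iii) a comparison between the true and the
linearized trajectories, and (iv) a closed-form solution of the linearized
dynamics.

The result, however, only concerns the end of training. This suggests two
questions. Can the final prediction be found without following the trajectory?
And can this be done for the network itself, without first training its
linearization?

The answer to both is yes. The classical dual derivation of ridge regression
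\cite{saunders} works for a non-linear model once one of the two Jacobians in
the kernel is averaged along a line segment. This gives an exact formula for the
error. Convergence follows because the penalty outweighs the curvature of the
network.

\paragraph{Contributions} We replace steps (ii)--(iv) by
Proposition~\ref{prop-id} and Lemma~\ref{lem-conv}, each proved in one
paragraph. These two alone give the result under the assumption made in
\cite{source}. To remove that assumption, we prove step (i) in about a page,
using no outside result beyond standard Gaussian bounds.

\section{Preliminaries}
\label{sec-prelim}
\paragraph{Neural Tangent Kernel} Let $f(x;\theta)$ be a scalar model with a
locally Lipschitz gradient in $\theta\in\mathbb{R}^p$. For a finite list of
inputs $\bz$, write $J_\theta(\bz)=\partial f(\bz;\theta)/\partial\theta$. As in
\cite{source}, the NTK is the product of Jacobians, which we take at the initial
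parameters:
\[
\bK(\bz,\bz')=J_{\theta_0}(\bz)J_{\theta_0}(\bz')^\top .
\]
We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
matrix.

\paragraph{Gaussian Processes} Let $(\bx,\by)$ be a dataset of size $N$ and let
$\bx'$ be test inputs. The GP with prior mean $f(\cdot\,;\theta_0)$, kernel
$\bK$ and noise variance $\sigma^2>0$ has posterior mean
\[
\bmu(\bx')=f(\bx';\theta_0)+M\big(\by-f(\bx;\theta_0)\big),\qquad
M=\bK(\bx',\bx)\big(\bK(\bx,\bx)+\sigma^2\bI\big)^{-1}.
\]
The inverse exists and has norm at most $\sigma^{-2}$, since $\bK(\bx,\bx)$ is
positive semidefinite.

\paragraph{Training} Put $\sigma^2=N\beta_N$ and $r(\theta)=f(\bx;\theta)-\by$.
Multiplied by $N/2$, the loss of \cite{source} is
\[
\cL(\theta)=\tfrac12\|r(\theta)\|^2+\tfrac12\sigma^2\|\theta-\theta_0\|^2,
\qquad
\nabla\cL(\theta)=J_\theta(\bx)^\top r(\theta)+\sigma^2(\theta-\theta_0).
\]
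Training is the gradient flow $\dot\theta_t=-\nabla\cL(\theta_t)$ started at
$\theta_0$. The factor $N/2$ and the learning rate only rescale time.

\paragraph{Network Initialization} The network has depth $L\ge2$, input
$a^0=x\in\mathbb{R}^{n_0}$, and layers
\[
A^l=W^l/\sqrt{n_{l-1}},\qquad h^l=A^la^{l-1}+b^l\in\mathbb{R}^{n_l},\qquad
a^l=\phi(h^l),\qquad f(x;\theta)=c_{\mathrm{out}}h^L .
\]
The last layer has $n_L=1$ and no bias. The vector $\theta$ lists the entries of
the $W^l$ and $b^l$, which are initialized independently from
$\mathcal{N}(0,\sigma_w^2)$ and $\mathcal{N}(0,\sigma_b^2)$ respectively, with
$\sigma_w,\sigma_b>0$. Both $\phi$ and $\phi'$ are Lipschitz, as is the case for
softplus. This is the model of \cite[Appendix F]{source}.\footnote{The scaling
is printed there as $1/\sqrt{n_l}$. We use the fan-in $n_{l-1}$, as in the works
\cite{jacot,lee} which that appendix follows.} The hidden widths lie between $n$
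and a fixed multiple of $n$. Constants in $O(\cdot)$ are deterministic and
independent of $n$, and we write $\eps=\sqrt{(\log n)/n}$.

\section{Method}
We prove the following theorem. Part (a) is Lemma 3.1 of \cite{source} under the
linearity assumption made in its proof. Part (b) does without that assumption.

\begin{theorem}
\label{thm-main}
Fix a dataset $(\bx,\by)$, test inputs $\bx'$ and $\sigma^2=N\beta_N>0$.
\begin{enumerate}
\item[(a)] If $f$ is affine in $\theta$, then $\cL$ has a unique global
minimizer $\theta^\star$, the flow $\theta_t$ converges to it, and
$f(\bx';\theta^\star)=\bmu(\bx')$.
\item[(b)] Let $f$ be the network of Section~\ref{sec-prelim} and fix
$\gamma>0$. For all large $n$, with probability at least $1-\gamma$, the loss
$\cL$ has a unique global minimizer $\theta^\star$, the flow $\theta_t$
converges to it, and
\[
\|f(\bx';\theta^\star)-\bmu(\bx')\|=O(\eps).
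\]
\end{enumerate}
\end{theorem}

Section~\ref{subs-noise} treats a general model and proves part (a).
Section~\ref{subs-wide} proves part (b). Earlier work is discussed in
Appendix~\ref{app-related}, and discrete gradient descent in
Appendix~\ref{app-ext}.

\subsection{Aleatoric Noise}
\label{subs-noise}

\paragraph{The Prediction at a Stationary Point} We first find the exact
difference between the model and the posterior mean at any point where the
gradient vanishes.

\begin{proposition}
\label{prop-id}
Suppose that $\nabla\cL(\theta)=0$. Define $\alpha=-r(\theta)/\sigma^2$ and
\[
\bar J(\bz)=\int_0^1J_{\theta_0+s(\theta-\theta_0)}(\bz)\,ds,\qquad
e(\bz)=\big(\bar J(\bz)J_\theta(\bx)^\top-\bK(\bz,\bx)\big)\alpha .
\]
Then $f(\bx';\theta)=\bmu(\bx')+e(\bx')-Me(\bx)$.
\end{proposition}

\begin{proof}
Stationarity says that $\theta-\theta_0=J_\theta(\bx)^\top\alpha$. Multiplying
by $\bar J(\bz)$ and using the fundamental theorem of calculus, we get
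\begin{equation}
\label{eq-rep}
f(\bz;\theta)-f(\bz;\theta_0)=\bK(\bz,\bx)\alpha+e(\bz).
\end{equation}
Since $f(\bx;\theta)=\by-\sigma^2\alpha$, the case $\bz=\bx$ gives
$\alpha=(\bK(\bx,\bx)+\sigma^2\bI)^{-1}(\by-f(\bx;\theta_0)-e(\bx))$. Substitute
this into \eqref{eq-rep} with $\bz=\bx'$.
\end{proof}

\paragraph{Training Reaches the Global Minimizer} Next we show that the flow
converges whenever the curvature of the model is small compared with the noise.

\begin{lemma}
\label{lem-conv}
Let $\rho\ge\|r(\theta_0)\|$ and let $B$ be the closed ball of radius
$\rho/\sigma$ about $\theta_0$. Suppose that $\theta\mapsto J_\theta(\bx)$ is
$\kappa$-Lipschitz on $B$, with $\kappa\rho<\sigma^2$. Then $\cL$ has a unique
global minimizer $\theta^\star$ and $\theta_t\to\theta^\star$. Moreover,
$\theta^\star\in B$ and $\|r(\theta^\star)\|\le\rho$.
\end{lemma}

\begin{proof}
The closed set $S=\{\cL\le\rho^2/2\}$ contains $\theta_0$ and lies in $B$, and
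$\|r\|\le\rho$ on it. Being compact, it contains a global minimizer
$\theta^\star$. The loss never increases along the flow, so the flow stays in
$S$ and exists for all time. For $\theta\in S$, put $v=\theta-\theta^\star$ and
$\Delta=r(\theta)-r(\theta^\star)$. By Taylor's theorem in $B$, both
$J_\theta(\bx)v$ and $J_{\theta^\star}(\bx)v$ are within $\kappa\|v\|^2/2$ of
$\Delta$. Subtracting $\nabla\cL(\theta^\star)=0$ from $\nabla\cL(\theta)$, we
obtain
\begin{equation}
\label{eq-mono}
\begin{aligned}
\langle v,\nabla\cL(\theta)\rangle
&=\langle J_\theta(\bx)v,r(\theta)\rangle
-\langle J_{\theta^\star}(\bx)v,r(\theta^\star)\rangle+\sigma^2\|v\|^2\\
&\ge\|\Delta\|^2+(\sigma^2-\kappa\rho)\|v\|^2 .
\end{aligned}
\end{equation}
So $S$ contains no other stationary point, and the minimizer is unique. Also
$\frac{d}{dt}\|\theta_t-\theta^\star\|^2\le
-2(\sigma^2-\kappa\rho)\|\theta_t-\theta^\star\|^2$, so
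$\theta_t\to\theta^\star$ exponentially fast.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
The Jacobian is constant. Hence Lemma~\ref{lem-conv} applies with $\kappa=0$,
and $e=0$ in Proposition~\ref{prop-id}.
\end{proof}

\subsection{Wide Networks}
\label{subs-wide}
For a wide network, the Jacobian is nearly constant. The next lemma, proved in
Appendix~\ref{app-proofs}, makes this precise. It involves neither the loss nor
the training process.

\begin{lemma}
\label{lem-wide}
Fix an input $x$ and numbers $R,k>0$. With probability $1-O(n^{-k})$, the map
$\theta\mapsto J_\theta(x)$ has norm $O(1)$ and Lipschitz constant $O(\eps)$ on
the ball $\|\theta-\theta_0\|\le R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
At initialization,
$\mathbb{E}(h^l_j)^2\le\sigma_w^2\,\mathbb{E}\|a^{l-1}\|^2/n_{l-1}+\sigma_b^2$.
Since $\phi$ grows at most linearly, this is $O(1)$ by induction on $l$.
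Markov's inequality then gives a constant $\rho>0$ such that
$\|r(\theta_0)\|\le\rho$ with probability at least $1-\gamma/2$. For large $n$,
with probability at least $1-\gamma/2$, the conclusion of Lemma~\ref{lem-wide}
holds with $R=\rho/\sigma$ at every training and test input.

On both events, Lemma~\ref{lem-conv} applies for large $n$, because
$\kappa=O(\eps)$. Now use Proposition~\ref{prop-id} at $\theta^\star\in B$. The
matrices $\bar J$ and $J_{\theta^\star}$ are within $O(\eps)$ of $J_{\theta_0}$,
while $J_{\theta_0}$, $\alpha$ and $M$ are $O(1)$. Hence
$e(\bx')-Me(\bx)=O(\eps)$.
\end{proof}

\paragraph{Zero Prior Mean} The labels enter these bounds only through $\rho$,
so they may depend on $\theta_0$. For the shifted labels $\by+f(\bx;\theta_0)$
of \cite[Lemma 3.2]{source}, any $\rho>\|\by\|$ will do. We get
$f(\bx';\theta^\star)-f(\bx';\theta_0)=M\by+O(\eps)$, with no error in the
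affine case.

\section{Conclusions}
The equivalence between regularized training and the noisy NTK-GP posterior mean
follows from the stationarity equation. The flow is used only to show that it
reaches the minimizer, and the width only to show that the Jacobian varies
little on a fixed ball. The argument needs no lower bound on the eigenvalues of
the kernel. It also shows, for the non-linear network, that the minimizer over
all of $\mathbb{R}^p$ and the limit of training are the same point, as the
statement in \cite{source} requires.

\appendix
\section{Related Work}
\label{app-related}

\paragraph{Regularized Training} Hu, Li and Yu \cite{hu} and Huang, Lam and
Zhang \cite{huang} obtain kernel ridge regression from regularized training.
Like \cite{source}, they assume linearity. Lee et al.\ \cite{leverage} prove a
related equivalence for two-layer networks. Clerico and Guedj \cite{clerico}
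derive the regularized dynamics on bounded time intervals, with the widths sent
to infinity one at a time. They also use the decrease of the loss to confine the
parameters, as we do at the start of Lemma~\ref{lem-conv}. The closest work is
\cite{followup}, whose Theorems 4.1--4.3 describe the trained deep network with
error $O((\log n)^c/\sqrt n)$. They also cover finite times, which we recover in
Appendix~\ref{app-ext}, and zero noise, which lies outside both the result of
\cite{source} and our method.

\paragraph{Stationary Points} For an affine model, Proposition~\ref{prop-id} is
the dual derivation of ridge regression \cite{saunders} and
Lemma~\ref{lem-conv} is the usual strong convexity argument. Stationarity is
also used in \cite{plenk} to describe a trained linearized classifier. The
product of a segment-averaged Jacobian with an ordinary one appears in the
analysis of a single gradient step by Oymak and Soltanolkotabi \cite{oymak}, and
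Domingos \cite{domingos} averages the kernel along the training path. Our step
is to take one segment from $\theta_0$ to the stationary point, so that the ridge
regression argument applies to the network itself.

\paragraph{Linearity of Wide Networks} Estimates like Lemma~\ref{lem-wide} are
due to Lee et al.\ \cite{lee} and to Liu, Zhu and Belkin \cite{liu}. From
\cite{liu} we take the idea that curvature is controlled by the largest
coordinate of the backpropagated gradient. We apply the product rule for
Lipschitz constants in place of their bounds on Hessian blocks and third-order
tensors. Conditioning Gaussian weights on the forward pass is also a known
technique \cite{arora,yang}.

\section{Proofs}
\label{app-proofs}
Only Lemma~\ref{lem-wide} remains to be proved. We use two standard facts, each
of which fails with probability at most $2e^{-t^2/2}$. A centered Gaussian
variable is at most $t$ standard deviations in absolute value. An $m\times m'$
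matrix of independent standard Gaussians has norm at most $\sqrt m+\sqrt{m'}+t$
\cite[Corollary 5.35]{vershynin}.

\begin{proof}[Proof of Lemma~\ref{lem-wide}]
Let $g^l=\partial f/\partial a^l$ and $\delta^l=\partial f/\partial h^l$.
Backpropagation reads
\[
\delta^L=c_{\mathrm{out}},\qquad g^l=(A^{l+1})^\top\delta^{l+1},\qquad
\delta^l=\phi'(h^l)\odot g^l\qquad(1\le l<L),
\]
where $\odot$ is the entrywise product. The blocks of the Jacobian are
\begin{equation}
\label{eq-blocks}
\partial f/\partial b^l=\delta^l,\qquad
\partial f/\partial W^l=\delta^l\big(a^{l-1}/\sqrt{n_{l-1}}\big)^\top .
\end{equation}
Suprema and Lipschitz constants of functions of $\theta$ are taken over the
ball. We repeatedly use the rule
$\Lip(uv)\le\sup\|u\|\Lip(v)+\Lip(u)\sup\|v\|$.

\medskip\noindent\emph{Step 1: Euclidean bounds.} By the matrix bound with
$t=\sqrt n$, all initial $W^l$ and $b^l$ have norm $O(\sqrt n)$ on an event $E$
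of probability $1-O(e^{-n/2})$. On $E$, the same holds throughout the ball. Thus
$\|A^l\|=O(1)$ and $\Lip(A^l)\le n^{-1/2}$ for $l\ge2$, while
$\|h^1\|=O(\sqrt n)$ and $\Lip(h^1)=O(1)$. Induction forwards and backwards
through the layers gives, on $E$ and throughout the ball,
\begin{equation}
\label{eq-crude}
\|h^l\|,\|a^l\|=O(\sqrt n),\qquad \Lip(h^l),\Lip(a^l)=O(1),\qquad
\|g^l\|,\|\delta^l\|=O(1).
\end{equation}

\medskip\noindent\emph{Step 2: $\|g^l\|_\infty=O(\eps)$ at $\theta_0$.} The
distributions in this step are not conditioned on $E$. Let $l\le L-2$, and
abbreviate $A=A^{l+1}$, $h=h^{l+1}$ and $\delta=\delta^{l+1}$. Condition on the
parameters of all layers except layer $l+1$. Then $a^l$ is fixed and $\delta$ is
a function of $h$. For fixed $j$, the pairs $(A_{ij},h_i)$ are centered Gaussian
and independent over $i$. They have covariance $\sigma_w^2a^l_j/n_l$, and $h_i$
has variance $s^2=\sigma_w^2\|a^l\|^2/n_l+\sigma_b^2\ge\sigma_b^2$. Regressing
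$A_{ij}$ on $h_i$ gives
\begin{equation}
\label{eq-regress}
A_{ij}=\frac{\sigma_w^2a^l_j}{n_ls^2}\,h_i+\xi_i,\qquad\text{so}\qquad
g^l_j=\frac{\sigma_w^2a^l_j}{n_ls^2}\,\langle h,\delta\rangle
+\langle\xi,\delta\rangle .
\end{equation}
Here $\xi$ is independent of $h$ and has independent centered Gaussian entries
of variance at most $\sigma_w^2/n$. Each of the following variables is therefore
a centered Gaussian:
\begin{itemize}
\item $\langle\xi,\delta\rangle$, given $h$ and the other layers, with variance
at most $\sigma_w^2\|\delta\|^2/n$;
\item $h^l_j$, given the layers before $l$, with variance
$\sigma_w^2\|a^{l-1}\|^2/n_{l-1}+\sigma_b^2$;
\item $g^{L-1}_j=c_{\mathrm{out}}A^L_{1j}$, with variance $O(1/n)$.
\end{itemize}
As $l$ and $j$ vary, there are $O(n)$ such variables. With probability
$1-O(n^{-k})$, none exceeds $t=\sqrt{2(k+1)\log n}$ conditional standard
deviations in absolute value. From now on we work on the intersection of this
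event with $E$. By \eqref{eq-crude}, $\langle\xi,\delta\rangle$ and $g^{L-1}_j$
are $O(\eps)$, while $a^l_j=\phi(h^l_j)=O(\sqrt{\log n})$ and
$\langle h,\delta\rangle=O(\sqrt n)$. So \eqref{eq-regress} gives
$g^l_j=O(\eps)$ for $l\le L-2$ as well.

\medskip\noindent\emph{Step 3: $\Lip(\delta^l)=O(\eps)$.} This is clear for
$l=L$. If it holds for $l+1$, then Steps 1 and 2 give, in turn,
\begin{align*}
\Lip(g^l)&\le\sup\|A^{l+1}\|\Lip(\delta^{l+1})
+n^{-1/2}\sup\|\delta^{l+1}\|=O(\eps),\\
\sup\|g^l\|_\infty&\le\|g^l(\theta_0)\|_\infty+R\Lip(g^l)=O(\eps),\\
\Lip(\delta^l)&\le\|\phi'\|_\infty\Lip(g^l)
+\Lip(\phi')\Lip(h^l)\sup\|g^l\|_\infty=O(\eps).
\end{align*}

Finally, the factor $a^{l-1}/\sqrt{n_{l-1}}$ in \eqref{eq-blocks} has norm
$O(1)$ and Lipschitz constant $O(n^{-1/2})$. This follows from \eqref{eq-crude}
for $l\ge2$, and for $l=1$ the factor is constant. Since the Frobenius norm of
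$uv^\top$ is $\|u\|\|v\|$, each of the $2L-1$ blocks of the Jacobian has
Euclidean norm $O(1)$ and Lipschitz constant $O(\eps)$.
\end{proof}

\section{Details on Extensions}
\label{app-ext}
Theorem~\ref{thm-main} does not depend on this appendix. For comparison with
\cite{followup}, we record three further consequences in the setting of part
(b).

\paragraph{Discrete Steps} Apply Lemma~\ref{lem-wide} with $R=3\rho/\sigma$. On
this ball, $\nabla\cL$ is $H$-Lipschitz for a constant $H$. For $\theta\in S$ we
have $\|\nabla\cL(\theta)\|\le H\|\theta-\theta^\star\|\le2H\rho/\sigma$. A
gradient step with fixed learning rate $0<\eta\le1/H$ therefore stays in the
ball and lowers the loss by at least $\eta\|\nabla\cL(\theta)\|^2/2$. So the
iterates remain in $S$ and their gradients tend to zero. By \eqref{eq-mono},
they converge to the same $\theta^\star$.

\paragraph{Finite Times} The loss of the linearized network is
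$\sigma^2$-strongly convex, and its gradient is within $O(\eps)$ of $\nabla\cL$
on $B$. The difference $v_t$ between the two flows thus satisfies $v_0=0$ and
$\frac12\frac{d}{dt}\|v_t\|^2\le-\sigma^2\|v_t\|^2+O(\eps)\|v_t\|$. Hence
$\sup_t\|v_t\|=O(\eps)$. By Lemma~\ref{lem-wide}, the two predictions also stay
within $O(\eps)$ of each other.

\paragraph{All Test Inputs} The error bound holds simultaneously for all test
inputs in a bounded set. The constants in Lemma~\ref{lem-wide} are uniform on
such a set. Taking $k>n_0/2$, we can therefore apply it at every point of an
$n^{-1/2}$-net of size $O(n^{n_0/2})$. If $z$ is the net point nearest to $x$,
then $f(x;\theta)=f(z;T\theta)$, where the linear map $T$ adds
$W^1(x-z)/\sqrt{n_0}$ to $b^1$. We have $\|T\|\le2$ and, on $E$,
$\|T\theta_0-\theta_0\|=O(1)$. So $J_\theta(x)=J_{T\theta}(z)T$ inherits the
bounds that the lemma gives at $z$ for the radius $2R+O(1)$.

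\end{document}
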